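\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ds}{\delta_r^\sharp}

\begin{document}

\title{\LARGE \bf Optimal Rates for Stabilizing the Uniform State of Multi-Species McKean--Vlasov Equations Through One Species}
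\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We determine how fast the uniform state of $N$ coupled McKean--Vlasov equations on $\T^d$, with reciprocal $C^2$ kernels and no confinement, can be locally stabilized by nonlinear control of one species.
The results cover all such kernels if $d=1$, and require a non-separability assumption if $d\ge2$.
The threshold between attainable and unattainable rates is the least eigenvalue of the Wasserstein Hessian on the orthogonal complement of an explicit algebra of functions, and $2d$ scalar inputs attain every rate below it.
In particular, all rates are attainable if and only if the interaction network has no nontrivial equitable partition, even when the Hautus test fails on unstable modes.
We apply this to two-species systems and to Kuramoto networks, and show that the non-separability assumption cannot be dropped on $\T^2$.
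\end{abstract}

\section{Introduction}
\label{sec:introduction}

Systems of McKean--Vlasov equations model diffusing populations that interact through their densities, such as communities of noisy oscillators.
Often an actuator reaches only one population, as in some schemes for suppressing neural synchrony~\cite{TR}.
Indirect control of this kind is studied for leader-follower models in~\cite{AK,MBPB}, and Riccati feedback for a single density is developed in~\cite{BKP,KMP25,KMP26}.
Kalise, Moschen, and Pavliotis~\cite{KMP} carried the Riccati design over to several species and found the exact threshold $\delta_r^\star$ for stabilizing the linearized system through species $r$.
In both of their examples this threshold is infinite when the unactuated density is nonuniform, and finite at the uniform state.

The corresponding threshold for the nonlinear system cannot be read off the linearization.
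Nonlinear terms may recover lost directions of a PDE~\cite{CC,CGR}, even infinitely many, but they may also create obstructions~\cite{BM}.
Networks have one further evident obstruction.
An equitable partition defines a pattern of synchrony that the dynamics preserves~\cite{SGP}, and it prevents controllability of linear networks~\cite{RJME}.
For linear networks, however, the absence of such partitions does not imply controllability~\cite{AG}.

In this paper, we compute the nonlinear threshold at the uniform state of an unconfined system with any number of species, and show that synchrony is the only obstruction.
We allow all reciprocal $C^2$ kernels on the circle.
In higher dimension we exclude forces that separate variables.
The threshold of~\cite{KMP} is determined by the smallest invariant \emph{subspace} containing the actuated directions, whereas the nonlinear threshold $\ds$ is determined by the smallest invariant \emph{algebra}.
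Every positive rate below $\ds$ is attained with $2d$ inputs of arbitrarily small amplitude, and no potential acting on species $r$ attains a rate above it.
The difference can be as large as possible: for a path of eight strongly coupled Kuramoto populations actuated at the third, $\delta_r^\star<0$ while $\ds=+\infty$.
We are not aware of an earlier characterization of this kind for mean-field equations.

The main work is to evaluate the Lie algebra of the system at the uniform state without any information on the kernels.
We squeeze a species by a M\"obius flow until its diffusion dominates all interactions, which separates the two in the closure of the Lie algebra.
We then use high-frequency modes, which feel forces but exert almost none, to multiply forces together.
The general method of saturation comes from~\cite{JK,AS}, the separation of species by polynomials in their coupling constants from ensemble control~\cite{LK}, and the symmetrization that turns brackets into controls from Sussmann~\cite{Su}.
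Section~\ref{sec:dynamics} sets up the model and the algebra.
Section~\ref{sec:control} states and proves the main theorem.
Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph*{Notation}
Let $\T^d\coloneqq(\R/\Z)^d$ and $e_k(x)\coloneqq e^{2\pi\mathrm{i}k\cdot x}$.
Products, moduli, and derivatives of $N$-tuples are componentwise, and vectors in $\CC^N$ are viewed as constant tuples.
The indicator of $J\subset\{1,\dots,N\}$ is $\ind_J$, and $\ind_r\coloneqq\ind_{\{r\}}$.
The algebra of $N$-tuples of complex trigonometric polynomials is $\Tr$.
For $\mathcal B\subset\Tr$, $\mathcal B^\circ$ consists of the elements of $\mathcal B$ whose components have zero mean.
A \emph{mode} of frequency $k$ is a tuple $be_k$ with $b\in\CC^N$, and a subspace is \emph{graded} if it is spanned by modes.
Finally, $H$ is the space of real zero-mean tuples in $L^2(\T^d)$, with norm $\|\cdot\|$.

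\section{Multi-Species Dynamics and Synchrony}
\label{sec:dynamics}

Let $N\ge2$ and fix the actuated species $r$.
Let $\sigma\in(0,\infty)^N$, and let $W_{ij}\in C^2(\T^d)$ be real kernels with $W_{ji}(z)=W_{ij}(-z)$.
Additive constants do not affect the dynamics, so we take each $W_{ij}$ to have zero mean.
Set $(W\phi)_i\coloneqq\sum_jW_{ij}\ast\phi_j$.
Then $W(be_k)=(\widehat W(k)b)e_k$, where the matrix $\widehat W(k)$ is Hermitian, $\widehat W(0)=0$, and $|k|^2\widehat W(k)$ is bounded.
The controlled gradient flow is
\begin{equation}
\label{eq:pde}
\partial_t\mu=\sigma\Delta\mu+\nabla\cdot\big(\mu\nabla(W\mu+u)\big).
\end{equation}
A \emph{control} is a real tuple $u(t,x)$ such that $u_i=0$ for $i\ne r$ and $\nabla u$ is bounded on bounded time intervals.
Initial data are tuples of probability densities in $L^2$.
The drift is then bounded, so the usual energy method gives a unique global weak solution, which consists of probability densities and lies in $C_tL^2_x\cap L^2_tH^1_x$ locally in time.

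Write $\nu\coloneqq\mu-1$ and $X_\phi\mu\coloneqq\nabla\cdot(\mu\nabla\phi)$.
Equation~\eqref{eq:pde} becomes $\partial_t\nu=F(\nu)+X_u(1+\nu)$, with
\begin{gather*}
F(\nu)\coloneqq-A\nu+Q(\nu,\nu),\\
A\coloneqq-\Delta(\sigma+W),\qquad Q(v,w)\coloneqq\nabla\cdot(v\nabla Ww).
\end{gather*}
The operator $A$ is the Wasserstein Hessian of~\cite{KMP} at the uniform state.
It is self-adjoint and bounded below on $H$, it has compact resolvent, and its eigenfunctions belong to $\Tr^\circ$.
Moreover,
\begin{equation}
\label{eq:Q}
\|Q(v,w)\|_{H^{-1}}\le C\|v\|\,\|w\|.
\end{equation}
The linear threshold $\delta_r^\star$ of~\cite{KMP} is the least eigenvalue of $A$ that has an eigenfunction with zero $r$-th component.

The \emph{synchrony algebra} $\Al$ is the smallest subalgebra of $\Tr$ that contains $1$, $\sigma$, and $\ind_r\Tr$ and is invariant under $W$.
It is the increasing union of the algebras $\Al_j$, where $\Al_0$ is generated by $1$, $\sigma$, and $\ind_r\Tr$, and $\Al_{j+1}$ is generated by $\Al_0$ and $W\Al_j$.
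All these algebras are graded and closed under conjugation.
Hence $\Al^\circ$ is invariant under $A$ and $Q$.
Let $\Pi$ be the orthogonal projection of $H$ onto the tuples orthogonal to $\Al^\circ$.
It is a Fourier multiplier that commutes with $A$.
Define
\begin{equation}
\label{eq:sharp}
\ds\coloneqq\min\operatorname{spec}\big(A|_{\Pi H}\big),
\end{equation}
with $\ds\coloneqq+\infty$ if $\Pi=0$.
Elements of $\Pi H$ have zero $r$-th component, so $\ds\ge\delta_r^\star$.

To interpret $\Al$, view tuples as functions on $\Omega\coloneqq\{1,\dots,N\}\times\T^d$.
Call a partition of $\Omega$ \emph{equitable} if each point of $\{r\}\times\T^d$ is a class, $\sigma$ is constant on classes, and $W$ preserves the space of continuous functions that are constant on classes.
The partition into points is the \emph{trivial} one.

\begin{proposition}
\label{prop:partition}
The common level sets of the functions in $\Al$ form the coarsest equitable partition, and $\Al$ consists of the elements of $\Tr$ that are constant on its classes.
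Moreover, $\ds=+\infty$ if and only if this partition is trivial.
\end{proposition}

\begin{proof}
The continuous class functions of an equitable partition form a $W$-invariant algebra that contains $\Al_0$, and hence $\Al$.
Thus every equitable partition refines the partition into level sets.
By the Stone--Weierstrass theorem, the continuous functions constant on the level sets form the uniform closure of $\Al$.
This closure is $W$-invariant, so the level sets form an equitable partition.
Since $\Al$ is graded, a trigonometric polynomial in its closure belongs to $\Al$.
Finally, $\Pi=0$ means $\Tr^\circ\subset\Al$.
This implies that $\Al$ separates points, and conversely, if $\Al$ separates points, then $\Al=\Tr$.
\end{proof}

Call a nonempty set $S\subset\Z^d\setminus\{0\}$ \emph{irreducible} if there is no subspace $\{0\}\ne E\subsetneq\R^d$ with $S\subset E\cup E^\perp$.
Call a basis $l_1,\dots,l_d\in\Z^d$ of $\R^d$ a \emph{chain} if each $l_j$ with $j\ge2$ is non-orthogonal to one of its predecessors.
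Every element of an irreducible set starts a chain in that set: choose $l_j\notin E\cup E^\perp$ with $E=\operatorname{span}(l_1,\dots,l_{j-1})$.
Conversely, a chain is irreducible, so it can be reordered to start at any of its elements.
Let
\[
S_{i,j}\coloneqq\{k:\widehat\phi_i(k)\ne0\text{ for some }\phi\in W\Al_j\}.
\]
Our non-separability assumption is the following.

\smallskip
\noindent\textbf{(NS)} \emph{For all $i\ne r$ and $j\ge0$, the set $S_{i,j}$ is empty or irreducible.}
\smallskip

Since $S_{i,j}$ increases with $j$, this concerns only the first potentials that reach species $i$.
They must not all be sums of two functions of orthogonal variables, for one fixed nontrivial splitting of $\R^d$.

\begin{proposition}
\label{prop:NS}
Assumption (NS) holds in each of these cases:
(i) $d=1$;
(ii) $\operatorname{supp}\widehat W_{ir}$ is irreducible for every $i\ne r$;
(iii) $W_{ij}=K_{ij}w$ for a matrix $K$ and a kernel $w$ such that $S\coloneqq\operatorname{supp}\widehat w$ is irreducible.
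\end{proposition}

\begin{proof}
Case (i) is immediate, and (ii) follows from $S_{i,0}=\operatorname{supp}\widehat W_{ir}$.
In case (iii), we show that $L_j\coloneqq\{b:be_k\in\Al_j\}$ does not depend on $k\in S$, which gives $S_{i,j}\in\{\emptyset,S\}$.
This is clear for $j=0$.
Assume it for $j$ and choose $a\in L_0+KL_j$ with maximal support.
Then $ae_k\in\Al_{j+1}$ for all $k\in S$, and every element of $\Al_{j+1}^\circ$ is supported in $\operatorname{supp}a$.
Let $k,l\in S$ and $be_k\in\Al_{j+1}$.
Multiplying $be_k$ by $\overline{ae_k}$, by $ae_l$, and by a suitable polynomial in $|a|^2$ gives $be_l\in\Al_{j+1}$.
\end{proof}

\section{Nonlinear Control Strategies}
\label{sec:control}

Call a rate $\delta>0$ \emph{attainable} if, for every $\varepsilon>0$, each initial datum with $\|\nu_0\|$ small enough admits a control for which $\|\nu(t)\|\le\varepsilon e^{-\delta t}$ for all $t\ge0$.
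Let $k^{(j)}\coloneqq(1,\dots,1,0,\dots,0)$ have $j$ ones.
These $d$ vectors form a chain and generate $\Z^d$.
Let $\Uc$ be the real span of the $2d$ shape functions
\[
\ind_r\cos(2\pi k^{(j)}\!\cdot x),\quad\ind_r\sin(2\pi k^{(j)}\!\cdot x),\quad 1\le j\le d.
\]

\begin{theorem}
\label{thm:main}
(a) Assume (NS), and let $0<\delta<\ds$ and $\varepsilon>0$.
There are $\rho,C>0$ and $\beta\in(0,1]$ with the following property.
For every initial datum with $\|\nu_0\|\le\rho$, there are a time $\tau\le C\|\nu_0\|^\beta$ and a piecewise constant control with values in $\Uc$, satisfying $\|u(t)\|\le\varepsilon$ and vanishing for $t>\tau$, such that
\[
\|\nu(t)\|\le
\begin{cases}
C\|\nu_0\|^\beta,&0\le t\le\tau,\\
Ce^{-\delta t}\|\nu_0\|,&t\ge\tau.
\end{cases}
\]

(b) Assume $\ds<+\infty$; (NS) is not needed.
There are $\varepsilon_0,C>0$ and an open cone $\mathcal O\subset H$, containing an eigenfunction of $A$, such that for every initial datum with $\nu_0\in\mathcal O$ and every control,
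\[
\|\nu(t)\|\ge\tfrac12\|\nu_0\|\exp\Big(-\ds t-C\int_0^t\|\nu(t')\|\,dt'\Big)
\]
as long as $\|\nu\|\le\varepsilon_0$ on $[0,t]$.

Consequently, under (NS), every positive rate below $\ds$ is attainable and no rate above $\ds$ is.
\end{theorem}

If $\ds<0$, part (b) shows that no control keeps these solutions in a sufficiently small fixed ball.
At the other extreme, Prop.~\ref{prop:partition} gives the following criterion.

\begin{corollary}
\label{cor:all}
Under (NS), every rate is attainable if and only if the only equitable partition of $\Omega$ is the trivial one.
\end{corollary}

The rest of this section proves the theorem.

\subsection{The synchrony obstruction}
\label{sec:upper}

We first prove part (b).
Let $\eta\coloneqq\Pi\nu$ and $\xi\coloneqq\nu-\eta$.
The multiplier $\Pi$ is bounded on $H^{-1}$.
It annihilates the control term, which is supported on species $r$.
It also annihilates $Q(\xi,\xi)$, by~\eqref{eq:Q} and the invariance of $\Al^\circ$.
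Thus $\partial_t\eta+A\eta=\Pi(Q(\eta,\nu)+Q(\xi,\eta))$, and
\begin{equation}
\label{eq:transverse}
\|\partial_t\eta+A\eta\|_{H^{-1}}\le C\|\nu\|\,\|\eta\|.
\end{equation}
Split $\eta=\eta_0+\eta_1$ orthogonally, with $\eta_0$ in the eigenspace of $A|_{\Pi H}$ for $\ds$, and set $y_j\coloneqq\|\eta_j\|^2$.
The spectral gap and ellipticity give $\langle(A-\ds)\eta_1,\eta_1\rangle\ge2c\|\eta_1\|_{H^1}^2$ for some $c>0$.
Since $\eta_0$ lies in a fixed finite-dimensional space, \eqref{eq:transverse} and Young's inequality yield
\begin{align*}
\dot y_0&\ge-2\ds y_0-C\|\nu\|(y_0+y_1),\\
\dot y_1&\le-2(\ds+c)y_1+C\|\nu\|^2(y_0+y_1).
\end{align*}
For $y\coloneqq y_0-y_1$ and $\|\nu\|\le\varepsilon_0\le1$, it follows that
\[
\dot y\ge-(2\ds+2C\|\nu\|)\,y+(2c-4C\varepsilon_0)\,y_1.
\]
The last term is nonnegative if $\varepsilon_0$ is small.
Since $\|\nu\|^2\ge y$, Gronwall's inequality proves (b) for the cone $\mathcal O$ defined by $y(0)>\|\nu_0\|^2/4$.

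\subsection{Separating diffusion from interaction}

A \emph{field} is a finite sum $Y(\nu)=\sum_{j\ge0}Y_j(\nu,\dots,\nu)$, where $Y_j:(\Tr^\circ)^j\to\Tr^\circ$ is symmetric and multilinear.
Its \emph{coefficients} are the Fourier coefficients of the components of the $Y_j$, evaluated at the basis modes $\ind_ie_n$.
A field has \emph{frequency} $\ell$ if each $Y_j$ maps modes of frequencies $n_1,\dots,n_j$ to a mode of frequency $\ell+n_1+\dots+n_j$.
The bracket $[Y,Y']\coloneqq DY\,Y'-DY'\,Y$ adds frequencies.
For fields of given frequencies, each coefficient of the bracket is a fixed finite sum of products of coefficients.
The bracket is therefore continuous for coefficientwise convergence.

We identify a linear map $Z:\Tr\to\Tr^\circ$ with the field $\nu\mapsto Z(1+\nu)$, so that brackets of such fields are commutators.
For example, $X_{ae_k}$ has frequency $k$, because
\begin{equation}
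\label{eq:X}
X_{ae_k}(be_n)=-4\pi^2\,k\cdot(n+k)\,ab\,e_{n+k}.
\end{equation}
For $q:\Z^d\to\CC$, let $q_J$ be the multiplier $be_n\mapsto q(n)\ind_Jbe_n$.
It is a field of frequency zero if $q(0)=0$.

Let $\g=\bigoplus_\ell\g_\ell$ be the complex Lie algebra generated by $F$ and the $X_u$ with $u\in\Uc$, decomposed by frequency.
Let $\h_\ell$ be the coefficientwise closure of $\g_\ell$ among fields of frequency $\ell$.
Then $\h\coloneqq\bigoplus_\ell\h_\ell$ is a Lie algebra.
The values at $\nu=0$ of fields of frequency $\ell$ lie in the finite-dimensional space $\CC^Ne_\ell$, so $\h(0)=\g(0)$.
Define
\begin{align*}
\Phi&\coloneqq\{\phi\in\Tr^\circ:X_\phi\in\h\},\\
\Cc&\coloneqq\{v\in\Tr^\circ:\text{the constant field }v\text{ lies in }\h\}.
\end{align*}
Both spaces are graded and closed under conjugation, and $\Cc\subset\g(0)$.
Our aim is to prove $\Al^\circ\subset\Cc$.

Say that $k\ne0$ \emph{acts on} $J$ if $ae_k\in\Phi$ for some $a$ with $|a|=\ind_J$.
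In that case $-k$ also acts on $J$.

\begin{lemma}
\label{lem:acts}
If $ae_k\in\Phi$ with $k\neq0$, then $k$ acts on $\operatorname{supp}a$.
If $k$ acts on $J$, $l$ acts on $J'$, and $k\cdot l\ne0$, then $k$ acts on $J\cap J'$.
\end{lemma}

\begin{proof}
For $c\in\CC^N$, let $T_{c,l}$ be the multiplier $be_n\mapsto(l\cdot n)\,cb\,e_n$.
By~\eqref{eq:X},
\begin{equation}
\label{eq:T}
\begin{aligned}
[X_{ae_k},X_{\bar ae_{-k}}]&=32\pi^4|k|^2\,T_{|a|^2,k},\\
[T_{c,l},X_{ae_k}]&=(l\cdot k)\,X_{cae_k}.
\end{aligned}
\end{equation}
Hence $p(|a|^2)ae_k\in\Phi$ for every polynomial $p$, and interpolation gives the first claim.
For the second, the first identity gives $T_{\ind_{J'},l}\in\h$, and we apply the second identity.
\end{proof}

Suppose $ae_k\in\Phi$ with $|a|=\ind_J$, and set $\omega(n)\coloneqq n\cdot k/|k|^2$.
By~\eqref{eq:X}, $\h$ contains the operators
\begin{align*}
B_+(be_n)&\coloneqq\omega(n+k)\,ab\,e_{n+k},\\
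B_-(be_n)&\coloneqq\omega(n-k)\,\bar ab\,e_{n-k}.
\end{align*}
Write $pB_+$ for $B_+$ followed by the multiplier with symbol $p$.
A direct computation gives
\begin{align}
[q_J,pB_+]&=\big(q-q(\cdot-k)\big)\,pB_+,\label{eq:c1}\\
[B_-,pB_+]&=\big(f(\cdot+k)-f\big)_J,\quad f\coloneqq\omega(\omega-1)p.\label{eq:c2}
\end{align}
These identities also hold when $p$ and $q$ carry powers of $\sigma$.

\begin{lemma}
\label{lem:squeeze}
If $k$ acts on $J$, then $\sigma(\omega^2)_J\in\h$, and $k$ acts on every level set of $\sigma$ in $J$.
\end{lemma}

\begin{proof}
For $i\in J$, write $a_ie_k=e^{\mathrm{i}\theta_i}$.
Let $\partial\coloneqq k\cdot\nabla/(2\pi|k|^2)$, so that $\partial\theta_i=1$ and $\partial e_n=\mathrm{i}\omega(n)e_n$.
The potential $\phi\coloneqq\ind_J\cos\theta/(4\pi^2|k|^2)$ belongs to $\Phi$, and $-\nabla\phi$ is the vector field $\sin\theta\,\partial$ on the components in $J$.
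Let $G_s$ be its flow, equal to the identity on the other components.
Let $\Gc_s$ be the corresponding push-forward of densities, whose generator is $X_\phi$.
Set
\[
F^s(\nu)\coloneqq\Gc_{-s}F\big(\Gc_s(1+\nu)-1\big).
\]
This is a polynomial map of degree at most two from $\Tr^\circ$ to smooth zero-mean tuples.
Let $F^s_0$ be the field obtained by keeping only its coefficients of frequency zero.

Each coefficient of $F_0^s$ is real analytic in $s\in\R$, because $G_s(x)$ is jointly real analytic.
Its derivatives at $s=0$ are the corresponding coefficients of the iterated brackets $[\cdots[F,X_\phi],\dots,X_\phi]$, whose frequency-zero parts lie in $\h_0$.
Hence every finite linear combination of coefficients that vanishes on $\h_0$ also vanishes at $F_0^s$.
Since $\h_0$ is a closed subspace, $F^s_0\in\h_0$ for all $s$.

Now let $s\to+\infty$.
For $\mu=1+\nu$, $\psi\in\Tr$, and $\psi^s\coloneqq\psi\circ G_{-s}$, we have, componentwise,
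\[
\int\psi F^s(\nu)=\int\mu\,\big(\sigma\Delta\psi^s-\nabla W\Gc_s\mu\cdot\nabla\psi^s\big)\circ G_s.
\]
On $J$, the map $G_s$ moves points parallel to $k$, multiplies $\tan(\theta/2)$ by $e^s$, and commutes with translations orthogonal to $k$.
Derivatives orthogonal to $k$ are therefore unchanged, while
\[
(\partial\psi^s)\circ G_s=(\cosh s-\sinh s\cos\theta)\,\partial\psi.
\]
Since $\Gc_s$ preserves $L^1$ norms, $\nabla W\Gc_s\mu$ is bounded uniformly in $s$, and the interaction term is $O(e^s)$.
With $\chi\coloneqq(1-\cos\theta)/2$, we obtain
\[
e^{-2s}\int\psi F^s(\nu)\longrightarrow4\pi^2|k|^2\int\sigma\ind_J\,\mu\,(\chi\partial)^2\psi.
\]
By polarization, the coefficients converge as well.
The frequency-zero part of $(\chi\partial)^2=\chi^2\partial^2+\chi(\partial\chi)\partial$ is $\frac38\partial^2$.
This proves $\sigma(\omega^2)_J\in\h$.

Applying~\eqref{eq:c1} twice gives $\sigma^2(2\omega-1)^2B_+\in\h$, and then~\eqref{eq:c2} gives $Z\coloneqq\sigma^2(16\omega^3+2\omega)_J\in\h$.
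The same identities show that
\[
[B_-,[Z,B_+]]=\sigma^2(192\omega^3+36\omega)_J=12Z+12\sigma^2\omega_J.
\]
Thus $\sigma^2\omega_J\in\h$.
By~\eqref{eq:T}, $p(\sigma^2)ae_k\in\Phi$ for every polynomial $p$.
The entries of $\sigma$ are positive, so interpolation gives the second claim.
\end{proof}

Call a nonempty set $J$ a \emph{cell} if $\sigma$ is constant on $J$ and all vectors of some chain act on $J$.
In particular, $\{r\}$ is a cell.

\begin{lemma}
\label{lem:cell}
(i) If the set of $k$ such that $\widehat\phi_i(k)\ne0$ for some $\phi\in\Phi$ contains an irreducible set, then $i$ belongs to a cell.

(ii) If $J$ is a cell, then $q_J\in\h$ for every $q$ with $q(0)=0$.
Moreover, every $ae_k\in\Phi$ with $|a|=\ind_J$ belongs to $\Cc$.
\end{lemma}

\begin{proof}
(i) Choose a chain $l_1,\dots,l_d$ in the irreducible set.
By Lemma~\ref{lem:acts}, there is a smallest set $J_j\ni i$ on which $l_j$ acts, and $J_j=J_{j'}$ whenever $l_j\cdot l_{j'}\ne0$.
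All these sets therefore coincide.
By minimality and Lemma~\ref{lem:squeeze}, $\sigma$ is constant on them.

(ii) Let $l_1,\dots,l_d$ be a chain acting on $J$.
Let $\Qc_j$ be the space of functions of $n\in\Z^d$ that depend only on $(n\cdot l_1,\dots,n\cdot l_j)$, with $\Qc_0$ the constants.
We show by induction that $q_J\in\h$ for all $q\in\Qc_j$ with $q(0)=0$.
The case $j=0$ is trivial, and $j=d$ is the claim.

Let $j\ge1$ and define $\omega$ and $B_\pm$ for $k=l_j$.
The space $\mathcal M\coloneqq\{p:pB_+\in\h\}$ contains $1$ and is closed under pointwise limits.
Since $\sigma$ is constant on $J$, Lemma~\ref{lem:squeeze} and~\eqref{eq:c1} show that $\mathcal M$ is stable under multiplication by $2\omega-1$.
By interpolation, it is stable under multiplication by every function of $\omega$.
If $j\ge2$, translation by $k$ has only infinite orbits on the values of $(n\cdot l_1,\dots,n\cdot l_{j-1})$, by the chain property.
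Every element of $\Qc_{j-1}$ is then of the form $q-q(\cdot-k)$ with $q\in\Qc_{j-1}$ and $q(0)=0$.
By induction and~\eqref{eq:c1}, $\mathcal M$ is stable under multiplication by $\Qc_{j-1}$.
Taking sums and limits gives $\Qc_j\subset\mathcal M$ in all cases.

Let $q\in\Qc_j$ with $q(0)=0$.
On the set $\{\omega=0\}$, it agrees with an element of $\Qc_{j-1}$.
Subtracting that element, we may assume that $q$ vanishes on this set.
Solve $f(\cdot+k)-f=q$ in $\Qc_j$, orbit by orbit, with $f=0$ where $\omega=0$.
Then $f=0$ also where $\omega=1$, so $f=\omega(\omega-1)p$ with $p\in\Qc_j$.
By~\eqref{eq:c2}, $q_J\in\h$, which completes the induction.

Finally, let $ae_k\in\Phi$ with $|a|=\ind_J$.
Every function on $\Z^d$ has the form $q-q(\cdot-k)$ with $q(0)=0$, so $pB_+\in\h$ for all $p$.
If $p$ is the indicator of $\{k\}$, this field is the constant $ae_k$.
\end{proof}

\subsection{Propagation through the network}

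Let $I$ be the union of all cells.
If $J$ and $J'$ are cells, then $T_{\ind_{J'},l}\in\h$ for every $l$ by Lemma~\ref{lem:cell}, so~\eqref{eq:T} shows that $J\setminus J'$ is empty or a cell.
Hence $I$ is a disjoint union of cells, and $q_I\in\h$ whenever $q(0)=0$.

For $v,w\in\Cc$ and a linear map $Z\in\h$, the brackets
\begin{equation}
\label{eq:const}
[Z,v]=Zv,\qquad[[F,v],w]=Q(v,w)+Q(w,v)
\end{equation}
are constant fields, and so belong to $\Cc$.
In particular, $\ind_J\Cc\subset\Cc$ for every cell $J$.
The next two lemmas use the forces $W\Cc$, first outside $I$ and then inside it.

\begin{lemma}
\label{lem:transmit}
If a mode $v\in\Cc$ is supported in $I$, then $\ind_{I^c}Wv\in\Phi$.
\end{lemma}

\begin{proof}
Let $k\ne0$ be the frequency of $v$.
The affine field
\[
Y\coloneqq[F,v]=\sigma\Delta v+X_{Wv}(1+\nu)+Q(v,\nu)
\]
lies in $\h_k$, and $\ind_{I^c}Y=X_{\ind_{I^c}Wv}$.
Choose an injective $q$ with $q(0)=0$.
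The map $[q_I,\cdot\,]$ multiplies the coefficient from $\ind_je_n$ to $\ind_ie_{n+k}$ by
\[
(\ind_I)_i\,q(n+k)-(\ind_I)_j\,q(n),
\]
where $n+k\ne0$, and $n=0$ stands for the constant term.
This factor is nonzero if $i\in I$, and it is zero for all coefficients that occur in $\ind_{I^c}Y$.
Apply to $Y$ polynomials in $[q_I,\cdot\,]$ that equal $1$ at zero and vanish at more and more of the countably many nonzero factors.
The resulting fields lie in $\h_k$ and converge to $\ind_{I^c}Y$.
\end{proof}

\begin{lemma}
\label{lem:product}
Let $J$ be a cell, and let $g_1,\dots,g_s$ be nonzero modes, each in $\Phi$ or in $W\Cc$.
If the sum $m$ of their frequencies is nonzero, then $\ind_Jg_1\cdots g_s\in\Cc$.
\end{lemma}

\begin{proof}
For $n\ne0$, let $C_n$ be the space of vectors $c$ supported in $J$ with $ce_n\in\Cc$.
After reordering and changing a sign, choose a chain acting on $J$ with $l_1\cdot m>0$.
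Let $a_je_{l_j}\in\Phi$, where the vectors $a_j\in\CC^N$ satisfy $|a_j|=\ind_J$.
By~\eqref{eq:X} and~\eqref{eq:const}, applied to this mode and to its conjugate,
\begin{equation}
\label{eq:step}
a_jC_n=C_{n+l_j}\quad\text{if }l_j\cdot n\ne0\text{ and }l_j\cdot(n+l_j)\ne0.
\end{equation}
For a large integer $M$, set $p\coloneqq\sum_jM^{d-j}l_j$ and $a\coloneqq\prod_ja_j^{M^{d-j}}$.
For fixed $k\ne0$, the number $p\cdot k$ is a nonzero polynomial in $M$.
We may thus assume that $p$ is orthogonal neither to any $l_j$ nor to the frequency of any factor.
By~\eqref{eq:step}, for each $n\in\Z^d$ the space
\[
C_n^\infty\coloneqq\bar a^{\,h}C_{n+hp}
\]
is independent of the integer $h$ once $h$ is large, and $C^\infty_{l_1}=a_1C_0^\infty$.

We claim that $C_n^\infty=C_n$ for $n\in\{m,l_1\}$ if $M$ is large.
Go from $n$ to $n+hp$ by $hM^{d-1}$ steps $l_1$, then $hM^{d-2}$ steps $l_2$, and so on.
The steps $l_1$ satisfy the condition in~\eqref{eq:step}, because $l_1\cdot n>0$.
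For $j\ge2$, let $j'<j$ be the least index with $l_{j'}\cdot l_j\ne0$.
During the steps $l_j$, the scalar product of the current point with $l_j$ is $hM^{d-j'}(l_{j'}\cdot l_j+O(1/M))$, uniformly in $h\ge1$.
This is nonzero, which proves the claim.
Since $a_1\in C_{l_1}$ by Lemma~\ref{lem:cell}, we obtain $\ind_J\in C_0^\infty$.

It remains to show that each factor $g=\gamma e_k$ satisfies
\begin{equation}
\label{eq:mult}
\gamma\,C_n^\infty\subset C_{n+k}^\infty\qquad\text{for all }n\in\Z^d.
\end{equation}
Indeed, starting from $\ind_J\in C_0^\infty$, this places the coefficient of $\ind_Jg_1\cdots g_s$ in $C_m^\infty=C_m$.
Let $c\in C_n^\infty$, $n'\coloneqq n+hp$, and $w\coloneqq a^hc\,e_{n'}\in\Cc$.
The modulus of $\lambda_h\coloneqq k\cdot(n'+k)$ tends to infinity with $h$.
If $g\in\Phi$, then~\eqref{eq:mult} follows from $X_gw\in\Cc$ and~\eqref{eq:X}.
Otherwise, $g=Wv$ for a mode $v=be_k\in\Cc$.
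The mode $\ind_J(Q(w,v)+Q(v,w))$ lies in $\Cc$, which means that
\[
\lambda_h\gamma a^hc+\big(n'\cdot(n'+k)\big)\ind_Jb\,\big(\widehat W(n')(a^hc)\big)\in C_{n'+k}.
\]
The second term is bounded in $h$.
Multiplying by $\bar a^{\,h}/\lambda_h$ gives $\gamma c+o(1)\in C_{n+k}^\infty$.
This finite-dimensional space is closed, so~\eqref{eq:mult} holds.
\end{proof}

\begin{proposition}
\label{prop:lie}
Under (NS), $\g(0)=\Al^\circ$.
\end{proposition}

\begin{proof}
The generators of $\g$ map $\Al^\circ$ into itself, and so do their brackets.
Hence $\g(0)\subset\Al^\circ$.

Conversely, we show by induction that $\Al_j^\circ$ is supported in $I$ and contained in $\Cc$.
The space $\Al_0^\circ=\ind_r\Tr^\circ$ is spanned by products of the modes $\ind_re_{\pm k^{(1)}},\dots,\ind_re_{\pm k^{(d)}}\in\Phi$, so Lemma~\ref{lem:product} applies with $J=\{r\}$.

Assume the claim for $j$.
Then $W\Al_j=W\Al_j^\circ\subset W\Cc$, and Lemma~\ref{lem:transmit} gives $\ind_{I^c}W\Al_j\subset\Phi$.
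If $S_{i,j}$ were nonempty for some $i\notin I$, then (NS) and Lemma~\ref{lem:cell}(i) would place $i$ in a cell, a contradiction.
Therefore $W\Al_j$ is supported in $I$.
The space $\Al_{j+1}^\circ$ is spanned by products $\sigma^hg_1\cdots g_s$ of nonzero frequency, with $h\ge0$ and $s\ge1$, whose factors are the control modes above or modes of $W\Al_j$.
Such a product is supported in $I$.
Its restriction to each cell lies in $\Cc$, by Lemma~\ref{lem:product} and the constancy of $\sigma$ on cells.
Summing over disjoint cells completes the induction.
\end{proof}

\subsection{Construction of the controls}

Brackets that contain the drift $F$ need not give directions in which a system can move both ways.
Here translation invariance removes this difficulty, because no nonzero zero-mean tuple is invariant under translations.
The next proof adapts the symmetrization argument of~\cite{Su}.

\begin{lemma}
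\label{lem:pulse}
Let $\varepsilon>0$, and let $Y$ be an iterated bracket of length $R$ of the fields $F$ and $X_u$, $u\in\Uc$.
For either sign, there is a piecewise constant $u:[0,T]\to\Uc$ with $\|u(t)\|\le\varepsilon$ such that the control $u(\cdot/s)$ steers $\nu=0$, in time $sT$, to
\[
\pm s^RY(0)+O(s^{R+1})\quad\text{in }H,\text{ as }s\downarrow0.
\]
\end{lemma}

\begin{proof}
Let $\mathfrak f$ be the free nilpotent Lie algebra of step $R$ on the vector space $\R x_0\oplus\Uc$, realized in the tensor algebra truncated above degree $R$.
Let $\mathcal S\subset\exp\mathfrak f$ be the semigroup of products
\begin{equation}
\label{eq:word}
e^{t_1(x_0+u_1)}\cdots e^{t_n(x_0+u_n)},\qquad t_j\ge0,\ \|u_j\|\le\varepsilon.
\end{equation}
Krener's theorem~\cite{Kr} states that the forward flows of a bracket-generating family of smooth vector fields on a finite-dimensional manifold reach, from any point, a set with nonempty interior.
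Hence $\mathcal S$ has nonempty interior.

Translations of $\T^d$ act isometrically on $\Uc$.
Letting them fix $x_0$, we obtain degree-preserving automorphisms of $\mathfrak f$ that preserve $\mathcal S$.
The frequencies that occur in $\mathfrak f$ have coordinates of modulus at most $R$.
An element fixed by the finite group $\Gamma\coloneqq(\frac1{R+1}\Z/\Z)^d$ is therefore fixed by all translations.

Suppose $g\in\operatorname{int}\mathcal S$, and write $\log g=Z+Z'+\cdots$, where $Z$ is $\Gamma$-fixed, $Z'$ has degree $j$, and the dots have degree greater than $j$.
This is possible for $j=1$ with $Z=0$.
The product $\prod_{\gamma\in\Gamma}\gamma g$, in any order, lies in $\operatorname{int}\mathcal S$.
By the Campbell--Hausdorff formula, its logarithm is $|\Gamma|Z+\sum_\gamma\gamma Z'+\cdots$, which is $\Gamma$-fixed up to degree $j$.
After $R$ steps we obtain $e^Z\in\operatorname{int}\mathcal S$ with $Z$ fixed by all translations.
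Let $\widetilde Y\in\mathfrak f$ be the formal bracket corresponding to $Y$.
It has top degree, so for small $c>0$ both elements $e^{Z\pm c\widetilde Y}=e^Z\pm c\widetilde Y$ have the form~\eqref{eq:word}.

Use the values $u_j$ of such a product for the successive durations $st_j$.
Let $D_j$ denote differentiation along $F+X_{u_j}$, acting on polynomial maps of smooth tuples, and let $\iota(\nu)\coloneqq\nu$.
The solution starting from $0$ stays bounded in each Sobolev space for small times.
Repeated use of Taylor's formula therefore gives the endpoint as
\[
\big(e^{st_1D_1}\cdots e^{st_nD_n}\iota\big)(0)+O(s^{R+1}),
\]
where the series is truncated above degree $R$ in $s$.
Each homogeneous part of $Z$ acts as differentiation along a field that commutes with translations.
The value of this field at $0$ is translation invariant and has zero mean, so it vanishes.
Thus $e^Z$ contributes nothing, and the endpoint is $\pm cs^RY(0)+O(s^{R+1})$, with both signs available.
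Rescaling $s$ removes the constant $c$.
\end{proof}

We now prove Theorem~\ref{thm:main}(a).
Let $P$ be the spectral projection of $A$ for the eigenvalues at most $\delta$.
Since $\delta<\ds$, the finite-dimensional space $PH$ is contained in $\Al^\circ$.
By Prop.~\ref{prop:lie}, there are finitely many brackets $Y_j$ as in Lemma~\ref{lem:pulse}, of lengths $R_j$, such that every $z\in PH$ can be written as $z=\sum_jz_jY_j(0)$, with real coefficients $z_j$ linear in $z$.
Let $u^z$ be the concatenation of the corresponding controls, with $s_j\coloneqq|z_j|^{1/R_j}$ and with the sign of $z_j$, followed by zero.
Its duration satisfies $\tau(z)\le C\|z\|^\beta$, where $\beta\coloneqq1/\max_jR_j$.
Both $\tau(z)$ and $u^z\in L^2(0,\infty;\Uc)$ depend continuously on $z$.

Let $w$ be the difference of two solutions that are bounded in $H$ and have the same control, with values in the $\varepsilon$-ball of $\Uc$.
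By~\eqref{eq:Q}, $\|\partial_tw+Aw\|_{H^{-1}}\le C\|w\|$.
For $t\le1$ we have $\|e^{-tA}\|_{H^{-1}\to H}\le Ct^{-1/2}$, so Duhamel's formula and Gronwall's inequality give
\[
\|w(t)-e^{-tA}w(0)\|\le Ct^{1/2}\|w(0)\|.
\]
Apply this during each of the concatenated controls, comparing with the solution that starts from $0$.
Since $e^{-tA}Y_j(0)=Y_j(0)+O(t)$, the solution $\nu^z$ with datum $\nu_0$ and control $u^z$ satisfies, for small $\nu_0$ and $z$,
\begin{gather}
\nu^z(\tau)=e^{-\tau A}\nu_0+z+O\big(\|z\|^{\beta/2}(\|z\|+\|\nu_0\|)\big),\label{eq:end}\\
\sup_{t\le\tau}\|\nu^z(t)\|\le C\big(\|\nu_0\|+\|z\|^\beta\big),\label{eq:during}
\end{gather}
where $\tau=\tau(z)$.

We choose $z$ so that $\nu^z(\tau)$ lies on the strong stable manifold.
For small $y\in(1-P)H$, consider the Lyapunov--Perron equation
\begin{multline*}
v(t)=e^{-tA}y+\int_0^te^{-(t-t')A}(1-P)Q(v,v)(t')\,dt'\\
-\int_t^\infty e^{-(t-t')A}PQ(v,v)(t')\,dt'.
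\end{multline*}
For some $\delta'>\delta$ and all $t>0$, the norms of $e^{-tA}(1-P)$ and $e^{tA}P$ from $H^{-1}$ to $H$ are at most $Ct^{-1/2}e^{-\delta't}$ and $Ce^{\delta t}$, respectively.
By~\eqref{eq:Q}, the right-hand side is a contraction on a small ball for the norm $\sup_te^{\delta t}\|v(t)\|$.
Its fixed point is an uncontrolled solution with $\|v(t)\|\le Ce^{-\delta t}\|y\|$.
The map $\Psi(y)\coloneqq Pv(0)$ is continuous, and $\|\Psi(y)\|\le C\|y\|^2$.

On the ball $\|z\|\le2\|\nu_0\|$ of $PH$, define the continuous map
\[
\Theta(z)\coloneqq z-P\nu^z(\tau)+\Psi\big((1-P)\nu^z(\tau)\big).
\]
By~\eqref{eq:end}, $\Theta(z)=-P\nu_0+o(\|\nu_0\|)$ uniformly on this ball.
For small $\nu_0$, $\Theta$ maps the ball into itself, and Brouwer's theorem gives a fixed point $z$.
For this $z$, we have $\nu^z(\tau)=y+\Psi(y)$ with $\|y\|\le C\|\nu_0\|$.
The subsequent uncontrolled solution is thus $v(\cdot-\tau)$.
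Together with~\eqref{eq:during}, this proves part (a) and completes the proof of Theorem~\ref{thm:main}.

The same controls give a sampled-data feedback that needs no fixed point and measures only finitely many Fourier coefficients.
It achieves the rate $\delta$ at the sampling times.

\begin{corollary}
\label{cor:feedback}
Assume (NS) and $0<\delta<\ds$.
On each interval $[n,n+1)$, apply the control $u^z(t-n)$ with $z=-P\nu(n)$.
If $\|\nu_0\|$ is small, then $\|\nu(n)\|\le e^{-\delta n}\|\nu_0\|$ for all $n\ge0$, and $\|\nu(t)\|\le C\|\nu(n)\|^\beta$ for $t\in[n,n+1]$.
\end{corollary}

\begin{proof}
By~\eqref{eq:end} and the linearization of the uncontrolled flow, $\nu(n+1)=e^{-A}(1-P)\nu(n)+o(\|\nu(n)\|)$.
Since $\|e^{-A}(1-P)\|<e^{-\delta}$, the first bound follows by induction.
The second follows from~\eqref{eq:during}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Direct coupling to the actuated species}

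For two species, passing from the linear to the nonlinear threshold replaces the Fourier support of the cross-interaction by the group that it generates.

\begin{corollary}
\label{cor:two}
Let $N=2$ and $r=1$.
Assume that $S\coloneqq\operatorname{supp}\widehat W_{12}$ is irreducible, which for $d=1$ means nonempty, and let $\Lambda\subset\Z^d$ be the group generated by $S$.
With $\lambda_k\coloneqq4\pi^2|k|^2(\sigma_2+\widehat W_{22}(k))$ and $\min\emptyset\coloneqq+\infty$,
\[
\delta_1^\star=\min_{k\notin S\cup\{0\}}\lambda_k,\qquad\delta_1^\sharp=\min_{k\notin\Lambda}\lambda_k,
\]
and (NS) holds.
\end{corollary}

\begin{proof}
The mode $\ind_2e_k$ is an eigenfunction of $A$ exactly when $k\notin S\cup\{0\}$, which gives $\delta_1^\star$.
The algebra $\Al$ contains $\ind_2e_k$ for $k\in S=-S$, and hence for $k\in\Lambda$.
The tuples whose second component has frequencies in $\Lambda$ form a $W$-invariant algebra containing $\Al_0$, which therefore equals $\Al$.
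Assumption (NS) follows from Prop.~\ref{prop:NS}(ii).
\end{proof}

In the Kuramoto and cell-sorting models of~\cite{KMP} with nonzero cross-coupling, $1\in S$.
Hence $\delta_1^\sharp=+\infty$, whereas $\delta_1^\star=16\pi^2$.

For general $N$, suppose that $\operatorname{supp}\widehat W_{ir}$ is irreducible for all $i\ne r$, and that the functions $W_{ir}(x-\cdot)$, with $i\ne r$ and $x\in\T^d$, are pairwise distinct.
Then $\Al_1$ separates the points of $\Omega$.
Every rate is thus attainable, whatever the interactions among the unactuated species and however many unstable modes they create.

\subsection{Networks of noisy Kuramoto populations}

Let $d=1$, $\sigma_i=1$, and $W_{ij}(x)=-K_{ij}\cos(2\pi x)$.
Assume that $K$ is symmetric, that its off-diagonal entries are nonnegative, and that its graph is connected.
A partition of the vertices is equitable in the usual sense if, for each class $J$, the sum $\sum_{j\in J}K_{ij}$ depends only on the class of $i$.
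Let $L\subset\CC^N$ be the space of vectors that are constant on the classes of the coarsest such partition having $\{r\}$ as a class.

\begin{corollary}
\label{cor:kuramoto}
For these networks, $\ds=+\infty$ if $L=\CC^N$.
Otherwise,
\[
\ds=\min\{16\pi^2,\ 4\pi^2-2\pi^2\lambda_{\max}(K|_{L^\perp})\}.
\]
Two inputs attain every positive rate below $\ds$.
\end{corollary}

\begin{proof}
The span of the modes $be_k$ with $b\in L$ and $k\in\Z$ is a $W$-invariant algebra containing $\Al_0$, so it contains $\Al$.
Conversely, $L'\coloneqq\{b:be_1\in\Al\}$ is $K$-invariant and contains $\ind_r$.
It therefore contains $a\coloneqq(K+c)^N\ind_r$, whose entries are positive for large $c$.
Multiplying $ae_1$ by a polynomial in $|ae_1|^2$ shows that the tuple $(e_1,\dots,e_1)$ lies in $\Al$.
It follows that $\Al$ is spanned by the modes $be_k$ with $b\in L'$, and that $L'$ is a unital subalgebra of $\CC^N$.
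Such an algebra consists of the class vectors of a partition, and this partition is equitable because $KL'\subset L'$.
Hence $L'=L$.
Finally, $A$ acts as $4\pi^2-2\pi^2K$ at the frequencies $\pm1$ and as $4\pi^2k^2$ at the other frequencies $k$.
\end{proof}

Let $K$ be $\kappa>0$ times the adjacency matrix of the path $1,\dots,N$.
Vertices in the same class have the same distance from $r$, so a nontrivial class is a pair $\{r-j,r+j\}$.
Equitability then forces both vertices to be endpoints, or the next pair to be a class as well.
Thus $\ds=+\infty$ if and only if $2r\ne N+1$.

The linear test instead depends on $g\coloneqq\gcd(r,N+1)$.
If $g>1$, the eigenvector $(\sin(\pi j/g))_j$ of $K$ vanishes at $r$, so
\[
\delta_r^\star\le4\pi^2\big(1-\kappa\cos(\pi/g)\big).
\]
For $N=8$, $r=3$, and $\kappa>2$, the linearized system is not stabilizable through species $r$ with any number of inputs.
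The nonlinear system is locally stabilizable at every rate with two.

\subsection{Separable kernels}

The next example shows that some assumption is needed beyond the circle.
The additional obstruction is the independence of the coordinates.

\begin{proposition}
\label{prop:separable}
Let $d=N=2$, $r=1$, $\sigma_i=1$, $W_{11}=W_{22}=0$, and $W_{12}(x)=\cos(2\pi x_1)+\cos(2\pi x_2)$.
Then $\delta_1^\sharp=+\infty$, but no rate above $8\pi^2$ is attainable.
\end{proposition}

\begin{proof}
The support of $\widehat W_{12}$ generates $\Z^2$, so $\Al=\Tr$.
Under any control, species $2$ moves in a potential $f=f_1(t,x_1)+f_2(t,x_2)$ with $\|\nabla f\|_{L^\infty}\le C\|\nu\|$.
The product of the two marginals of $\mu_2$ solves the same linear equation as $\mu_2$.
Their difference $\eta$ has only frequencies with $k_1k_2\ne0$.
It satisfies $\partial_t\eta-\Delta\eta=\nabla\cdot(\eta\nabla f)$, and $\|\eta\|\le C\|\nu\|$ for small $\nu$.
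Thus~\eqref{eq:transverse} holds with $-\Delta$ in place of $A$.
The least eigenvalue of $-\Delta$ on these frequencies is $8\pi^2$.
The argument of Section~\ref{sec:upper}, applied to $\mu_2(0)=1+c\cos(2\pi x_1)\cos(2\pi x_2)$ with small $c\ne0$, excludes every larger rate.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We identified the threshold rate for local stabilization of the uniform state of an unconfined reciprocal system through one species, on the circle and, under (NS), on $\T^d$.
In this setting, modes that fail the Hautus test limit the rate only when they are transverse to a pattern of synchrony.
The proof is not quantitative: the radius $\rho$ and the exponent $\beta$ depend on $\delta$ and on the kernels, and we have no effective bounds for them.
We also leave open the endpoint $\delta=\ds$, the exact threshold for separable kernels, and nonuniform stationary states, where translations no longer fix the target.
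Bounds on the length and size of the brackets involved would be a first step toward exact controllability in finite time.

\end{document}
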